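# On the number of Dijkstra phases needed to reoptimize shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pallottino and Scutellà reoptimize a shortest path tree after $k$ cost decreases by a sequence of phases, each consisting of a visit of arcs with non-positive reduced cost and one call to Dijkstra's procedure. We study how few such phases are possible when they are chosen with full knowledge of the instance. If every arc must always have its old or its new cost, $\Omega(k)$ phases may be needed, even when the graph is planar and the changed arcs form two paths. If interim costs may move, in both directions, between the old and the new values, then $2^{O(\sqrt{\log k})}$ phases always suffice, for arbitrary real costs without negative cycles, and $\log_2k+1$ phases may be needed. The upper bound is an existence result and does not give a faster algorithm.

**Keywords:** shortest paths, reoptimization, lower bounds, minimum cost flows.

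## 1 Reoptimizing in phases

When the costs of $k$ arcs decrease, a shortest path tree can be repaired by introducing the changes a few at a time, with one call to Dijkstra's procedure for each group. Gallo [12] introduces one arc per call, and Fujishige [10] one star. Pallottino and Scutellà [16] allow any *Dijkstrable* subgraph, and in particular any *starpath*, that is a path of non-positive reduced cost with a star at each end. They bound the number of these primal phases by $\min\{\nu,k\}$, where $\nu$ is the number of endpoints of the changed arcs. They also suggest that their method should do well when the change is covered by a few long starpaths, as along a highway.

Similar phases appear in algorithms for negative costs. Dinitz and Itzhak [6] use about one Dijkstra call for each negative arc on a shortest path. Goldberg's scaling algorithm [14] uses $O(\sqrt n\log C)$ passes for integer costs of magnitude at most $C$. Elmasry [7] claimed that $O(\sqrt n)$ passes suffice for real costs, each pass being a topological visit followed by a Dijkstra call. Atalig and Chrobak [2] showed that his rule can take $\Omega(n)$ passes. Meanwhile, the work begun by Fineman [9] has led to a randomized $m^{1+o(1)}$ time algorithm [15], which adds nodes and shortcuts to the graph.

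The lower bound in [2] concerns one fixed rule. The lower bounds for relaxation algorithms in [3, 8] rely on limiting what the algorithm can learn about the costs. These results leave open whether *some* short sequence of phases always exists on the original graph. This is a diameter question, comparable to those studied for dual network polyhedra [4].

We show that the answer depends on whether a cost can be changed in part.

- If it cannot, the bound of [16] is optimal within a factor 4 even for two starpaths in a planar graph, however the changed arcs are decomposed (Theorem 1).
- If interim costs may move freely between their old and new values, $2^{O(\sqrt{\log k})}$ phases always suffice, and no potential ever has to increase (Theorem 4). A simpler construction uses $O(\sqrt k)$ phases (Theorem 3).
- Even with this freedom, $\log_2k+1$ phases may be needed (Theorem 2).

The short sequences are built backwards from the solution, so they do not constitute a reoptimization algorithm. They show that no polynomial lower bound can hold for all ways of choosing the interim costs.

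Section 2 defines phases and schedules. Section 3 gives the lower bounds and then the construction of short schedules.

## 2 The problem

Let $G=(N,A)$ be a strongly connected directed graph with $n$ nodes, $m$ arcs and root $r$. Let $c$ and $c'$ be the old and the new real costs. Since the dual phase of [16] disposes of all the increases, we assume $c'\le c$. Set $K=\{a\in A:c'_a<c_a\}$ and $k=|K|$. No cycle has negative cost under $c'$.

Paths may repeat nodes. For a cost vector $\gamma$, a *$\gamma$-shortest path* is a minimum cost path from $r$ to some node, and $\pi^\gamma$ is the vector of distances from $r$. As in [16], consider the arcs whose new cost has non-positive reduced value:

$$G_0^-(\gamma)=\{(i,j)\in A:\ c'_{ij}+\pi^\gamma_i-\pi^\gamma_j\le0\}.$$

**Definition 1:** Let $c'\le\gamma,\delta\le c$. A *phase* leads from $\gamma$ to $\delta$ if every node has a $\delta$-shortest path consisting of a path in $G_0^-(\gamma)$ followed by arcs $(i,j)$ with $\delta_{ij}+\pi_i^\gamma-\pi_j^\gamma\ge0$. Either part may be empty. A *schedule* is a sequence of phases leading from $c$ to $c'$. It is *whole* if each of its vectors gives every arc $a$ either the cost $c_a$ or the cost $c'_a$.

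In a primal phase of [16], the negative arcs are handled by the topological visit of a subgraph of $G_0^-$. Dijkstra's procedure then propagates the labels along arcs of non-negative reduced cost. These phases therefore form a whole schedule, whatever Dijkstrable subgraphs are chosen. Definition 1 is more permissive: it allows the choice to depend on all the costs, and it allows an earlier change to be undone.

When we discuss a phase from $\gamma$ to $\delta$, the reduced cost of $(i,j)$ is $\delta_{ij}+\pi_i^\gamma-\pi_j^\gamma$. All our lower bounds use the following consequence of the definition.

**Observation 1:** On the paths of Definition 1, no arc outside $G_0^-(\gamma)$ precedes an arc of negative reduced cost.

## 3 The number of phases

### 3.1 Whole schedules

**Example 1**

Take nodes $a_1=r,a_2,\dots,a_{k+1}$ and $b_1,\dots,b_k$. For $1\le i\le k$, the arc $(a_i,a_{i+1})$ costs 0, the arc $(b_i,a_{i+1})$ costs 1, and the cost of $e_i=(a_i,b_i)$ drops from $0$ to $-2$. An arc $(a_{k+1},r)$ of cost $2k$ makes the graph strongly connected.

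Suppose that a phase of a whole schedule lowers both $e_i$ and $e_j$, with $i<j$. Every new shortest path to $b_j$ uses $(b_i,a_{i+1})$, which is outside $G_0^-$, and later uses $e_j$, whose reduced cost is $-2$. This contradicts Observation 1. Hence $k=\min\{\nu,k\}$ phases are needed.

With interim costs, two phases suffice. The first lowers every $e_i$ to $-1$. This leaves the distances of the nodes $a_i$ unchanged and brings all the arcs $(b_i,a_{i+1})$ into $G_0^-$. The second completes the change.

In Example 1 the changed arcs are scattered. A single starpath takes one phase [16], so one might expect a few starpaths to take a few phases. This already fails for two.

**Example 2**

For $p\ge2$, take nodes $v_0=r,v_1,\dots,v_p$ and $a_i,b_i$ for $1\le i\le p$, with the following arcs.

| arc | old cost | new cost |
|---|---|---|
| $(v_{i-1},v_i)$, $(v_{i-1},a_i)$, $(v_{i-1},b_i)$ | $0$ | $0$ |
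| the exit $(b_i,v_i)$ | $1$ | $1$ |
| $e_i=(a_i,b_i)$ | $3$ | $-4$ |
| the link $(b_i,a_{i+2})$, for $i\le p-2$ | $0$ | $-1$ |
| the return arc $(v_p,v_0)$ | $4p$ | $4p$ |

Drawing the odd indices above the path $v_0\dots v_p$ and the even indices below it shows that the graph is planar. The old distances are all zero. Thus $K$ consists of two node-disjoint paths of negative reduced cost, $a_1b_1a_3b_3\dots$ and $a_2b_2a_4b_4\dots$, with $k=2p-2$ and $\nu=2p$.

Let $\gamma$ give each arc its old or its new cost, and let $S(\gamma)$ be the set of indices $i$ for which $e_i$ has its new cost. Ignore the return arc for the moment, and write $\pi=\pi^\gamma$. For $i\ge3$ we have $\pi_{v_{i-1}}\le\pi_{b_{i-2}}+1$, and a link costs at least $-1$. Hence, for every $i$,

$$\pi_{v_{i-1}}-2\le\pi_{a_i}\le\pi_{v_{i-1}}.$$

Two cases follow.

(i) If $i\notin S(\gamma)$, then $\pi_{b_i}=\pi_{v_i}=\pi_{v_{i-1}}$. The arc $e_i$ is on no shortest path, and the exit $(b_i,v_i)$ is outside $G_0^-(\gamma)$.

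(ii) If $i\in S(\gamma)$, then $\pi_{v_i}=\pi_{a_i}-3\le\pi_{v_{i-1}}-3$, so $(v_{i-1},v_i)$ is on no shortest path. The link $(b_{i-1},a_{i+1})$, if present, is on no shortest path either, because $\pi_{v_i}\le\pi_{b_{i-1}}-2$.

In particular $\pi_{v_p}=-3p$ under $c'$. Every cycle therefore has positive cost, and the return arc can indeed be ignored.

**Lemma 1:** Consider a phase from $\gamma$ to $\delta$ in a whole schedule for Example 2. If $i<j$ both belong to $S(\delta)\setminus S(\gamma)$, then $i+1\notin S(\delta)$ and $i+2\in S(\delta)$.

**Proof:** Take the path of Definition 1 to $b_j$. It ends with $e_j$, whose reduced cost is at most $-4$ by (i). By Observation 1 and (i), it avoids the exit $(b_i,v_i)$.

The path must leave the set $\{v_0,\dots,v_{i-1},a_1,b_1,\dots,a_i,b_i\}$. By (ii), applied to $\delta$, it cannot use $(v_{i-1},v_i)$ or $(b_{i-1},a_{i+1})$. It therefore uses the link $(b_i,a_{i+2})$, and then $e_{i+2}$, the only arc leaving $a_{i+2}$. Now (ii) gives $i+1\notin S(\delta)$, and (i) gives $i+2\in S(\delta)$. □

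**Theorem 1:** In Example 2, where $K$ consists of two starpaths in a planar graph, every whole schedule has at least $\nu/4>k/4$ phases.

**Proof:** Let $\Psi(S)$ be the length of a longest increasing sequence in $S$ whose terms alternate in parity. It is monotone under inclusion, and it goes from 0 to $p$ during the schedule.

Consider a phase from $\gamma$ to $\delta$. Delete from $S(\delta)$, in increasing order, the elements of $S(\delta)\setminus S(\gamma)$. By Lemma 1, each deleted element except the last has a successor of the same parity, so its deletion leaves $\Psi$ unchanged. The last deletion lowers $\Psi$ by at most 2. What remains is a subset of $S(\gamma)$. Hence a phase increases $\Psi$ by at most 2, and at least $p/2$ phases are needed. □

Negative costs are not essential in these examples. Replacing the costs by their reduced values with respect to $\pi^{c'}$ makes all of them non-negative and preserves the phases.

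### 3.2 A lower bound for all schedules

**Example 3**

Fix an integer $H\ge0$, and let $s_t=H+1-t$ for $0\le t\le H$. A *block* of height $t$ has three distinguished nodes $u,x,v$, an exit $(x,v)$ of cost 0, and a bypass $(u,v)$ of cost $s_t$.

- If $t=0$, the nodes $u$ and $x$ are joined by an arc whose cost drops from $H+2$ to 0.
- If $t\ge1$, they are joined by two blocks of height $t-1$ in series, called the *children*. Each child is entered at its node $u$ and left at its node $v$.

The graph is a block of height $H$, rooted at its node $u$, with a return arc $(v,u)$ of cost 1. Thus $k=2^H$.

**Theorem 2:** Every schedule for Example 3 has at least $\log_2k+1$ phases.

**Proof:** For a block $B$ of height $t$, let $E_B(\gamma)=\pi^\gamma_x-\pi^\gamma_u\ge0$. Call $B$ *tight* if $E_B(\gamma)\le s_t$, which holds exactly when its exit is in $G_0^-(\gamma)$. If $B$ has children $B_1$ and $B_2$, in this order, then

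$$E_B=\min\{E_{B_1},s_{t-1}\}+\min\{E_{B_2},s_{t-1}\}.$$

No block is tight under $c$, and all are tight under $c'$.

Let a phase lead from $\gamma$ to $\delta$, and let $B$, of height $t\ge1$, be tight under $\delta$. Since $s_t<s_{t-1}$, both $E_{B_1}(\delta)$ and $E_{B_2}(\delta)$ are less than $s_{t-1}$. Every $\delta$-shortest path to the node $x$ of $B_2$ therefore uses the exit of $B_1$. It then continues along a path of total reduced cost $E_{B_2}(\delta)-E_{B_2}(\gamma)$.

If neither child were tight under $\gamma$, this exit would be outside $G_0^-(\gamma)$ and this total would be negative, contrary to Observation 1. So one child is tight under $\gamma$. By induction, only blocks of height less than $h$ can be tight after $h$ phases. □

### 3.3 Short schedules

We construct a schedule backwards, going from $c'$ up to $c$. Two observations guide the construction.

**Observation 2:** Many arcs can be returned to their old costs at once if none of them lies on the tree path to another. It is therefore useful to make the tree shallow in the arcs of $K$.

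**Observation 3:** Among $q$ paths that share no arc of $K$, a typical one contains $O(k/q)$ arcs of $K$. The dual prices of a minimum cost flow turn such paths into shortest paths, and one more path can be added in each phase.

#### 3.3.1 Steps and depth

Add to each arc $a\in K$ a parallel copy of fixed cost $c_a$, which is not a member of $K$. From now on a cost vector $\gamma$ may take any value $\gamma_a\ge c'_a$ on $K$, and it is fixed elsewhere. Its distances are those of $\min\{\gamma,c\}$ in $G$. Call $a\in K$ *restored* if $\gamma_a\ge c_a$.

We shall repeatedly use the following fact:

$$\text{if }\delta\ge\gamma\text{ and }\delta=\gamma\text{ on a }\gamma\text{-shortest path, then that path is }\delta\text{-shortest.}\tag{1}$$

**Definition 2:** There is a *step* from $\gamma$ to $\delta$ if $\pi^\gamma\le\pi^\delta$ and the tail of every arc $a$ with $\gamma_a\ne\delta_a$ has a path that is both $\gamma$-shortest and $\delta$-shortest.

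**Lemma 2:** If there is a step from $\gamma$ to $\delta$, then a phase leads from $\min\{\delta,c\}$ to $\min\{\gamma,c\}$ in $G$, and it increases no potential.

**Proof:** Replacing copies by their originals shows that the two truncated vectors satisfy Definition 2 in $G$. We may therefore work in $G$ and assume $\gamma,\delta\le c$.

Take a $\gamma$-shortest path to any node. If it has no arc with $\gamma_{ij}+\pi_i^\delta-\pi_j^\delta<0$, it satisfies Definition 1. Otherwise let $(i,j)$ be the last such arc. Then $\gamma_{ij}\ne\delta_{ij}$, so the part of the path up to $i$ can be replaced by a path that is shortest for both vectors. This part and the arc $(i,j)$ lie in $G_0^-(\delta)$, because $c'\le\delta$ and $c'\le\gamma$. □

Such a phase has a simple form. The common shortest paths can be chosen to form a tree. One traversal of this tree gives its permanent labels, and one Dijkstra call over unchanged arcs gives the others.

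By Lemma 2, it suffices to start from $c'$ and restore all of $K$ in few steps.

A set $Y\subseteq K$ has *depth at most $d$* under $\gamma$ if the tail of each of its arcs has a $\gamma$-shortest path with at most $d$ arcs of $Y$. By breaking ties in favor of fewer arcs of $Y$, we can take these paths in one shortest path tree $T$. The *ancestors* of $e\in Y$ are the arcs of $Y$ on the path of $T$ to the tail of $e$. This relation makes $Y$ a forest.

**Lemma 3:** If $Y$ has depth at most an integer $d$, then $d+1$ steps restore $Y$ without changing any other arc.

**Proof:** For $t=d,d-1,\dots,0$, replace $\gamma_e$ by $\max\{\gamma_e,c_e\}$ on the arcs $e\in Y$ with exactly $t$ ancestors. The tree paths to their tails have not yet been touched, so (1) applies. □

#### 3.3.2 Routings and tolls

Let $X\subseteq K$, and let $Z$ be a sequence of nodes, possibly with repetitions. An *$(X,Z)$-routing* consists of one path from $r$ to each entry of $Z$, such that each arc of $X$ is used at most once in total. The parallel copies guarantee that routings exist. A cheapest routing is a minimum cost flow with unit capacities on $X$.

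We write $Zz$ for $Z$ followed by the node $z$. The next lemma is based on the potentials of the successive shortest path method [1].

**Lemma 4:** Fix $\gamma$ and $X$. For each $Z$ there is a vector $\gamma[Z]\ge\gamma$, equal to $\gamma$ outside $X$, with $\gamma[\emptyset]=\gamma$, such that the following hold for every node $z$.

(a) Every $\gamma$-cheapest $(X,Z)$-routing or $(X,Zz)$-routing consists of $\gamma[Z]$-shortest paths and uses every arc $a$ with $\gamma[Z]_a>\gamma_a$.

(b) There is a step from $\gamma[Z]$ to $\gamma[Zz]$. Any $\gamma$-cheapest $(X,Zz)$-routing *witnesses* this step: its paths are shortest for both vectors and contain every arc on which they differ.

**Proof:** Let $f$ be the flow of a cheapest $(X,Z)$-routing. Its residual graph has no negative cycle. Let $\phi$ be the vector of residual distances from $r$, which are finite because of the copies. Define

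$$\gamma[Z]_{ij}=\max\{\gamma_{ij},\ \phi_j-\phi_i\}.$$

Only saturated arcs of $X$ can be raised by this formula. Every arc used by $f$ has a reverse residual arc, and hence satisfies $\gamma[Z]_{ij}=\phi_j-\phi_i$.

Let $\tau=\sum_a(\gamma[Z]_a-\gamma_a)$. Every $(X,Z')$-routing $R$ satisfies

$$\gamma(R)\ \ge\ \gamma[Z](R)-\tau\ \ge\ \sum_{z'\in Z'}\phi_{z'}-\tau .$$

For $Z'=Z$, the flow $f$ attains equality. For $Z'=Zz$, equality is attained by augmenting $f$ along a shortest residual path to $z$, which costs $\phi_z$. So all cheapest routings attain equality in both cases. They therefore use all the raised arcs, and each of their paths has $\gamma[Z]$-cost equal to the value of $\phi$ at its end. This proves (a), and also that $\phi=\pi^{\gamma[Z]}$.

Applying (a) to $Z$ and to $Zz$ gives the witness property. Finally, let $f'$ be the flow that defines $\gamma[Zz]$. By (a), $\phi_j-\phi_i\ge\gamma_{ij}$ on the arcs used by $f'$, and $\phi_j-\phi_i\le\gamma_{ij}$ on the arcs that it does not saturate. Thus $\phi$ is a feasible potential for the residual graph of $f'$, and $\pi^{\gamma[Z]}\le\pi^{\gamma[Zz]}$. □

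The vector $\gamma[Z]$ does not depend on the next node $z$. This permits a symmetry argument of the kind used in randomized linear programming [5, 13]. When we write $Z\in X^q$, each arc in the sequence stands for its tail.

**Lemma 5:** Let $X\neq\emptyset$. For each $Z\in X^q$, choose a $\gamma$-cheapest $(X,Z)$-routing and mark some of its $q$ paths. Suppose that the average fraction of marked paths is at least $\sigma$. Then there is $Z^*\in X^{q-1}$ such that at least $\sigma|X|$ arcs of $X$ have a marked path to their tail that is $\gamma[Z^*]$-shortest.

**Proof:** Choose $Z$ and one of its positions uniformly at random. The corresponding path is marked with probability at least $\sigma$. Fix the position and the other $q-1$ entries so that the conditional probability is still at least $\sigma$, and let $Z^*$ consist of those entries. The remaining entry is uniform in $X$, and its path is $\gamma[Z^*]$-shortest by Lemma 4(a). □

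**Theorem 3:** Every instance with $k\ge1$ has a schedule of at most $10\sqrt k+\log_2k+1$ phases, none of which increases a potential.

**Proof:** Let $X$ be the set of unrestored arcs, and put $x=|X|$ and $q=\lceil\sqrt{2x}\rceil$. In each routing, mark the paths with at most $2x/q$ arcs of $X$. At least half of the paths are marked.

By Lemmas 4 and 5, after $q-1$ steps some set of at least $x/2$ arcs of $X$ has depth at most $\sqrt{2x}$. Lemma 3 restores this set. Thus at most $2\sqrt{2x}+1$ steps halve the number of unrestored arcs. Sum over the at most $\log_2k+1$ halvings, and apply Lemma 2. □

#### 3.3.3 Working on many subtrees together

To go below $\sqrt k$, we apply Lemma 5 to many subtrees. The difficulty is that a path found for one subtree may pass through another, and may be destroyed when the costs there are raised. We shall leave a random half of the subtrees untouched.

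The next lemma shows that raising costs in the other subtrees cannot divert paths away from the untouched ones. It is a variant of the substitution property of network flows [11].

**Lemma 6:** Let $F\subseteq F^+\subseteq K\setminus X$, and let $\delta\ge\gamma$, with equality outside $F^+$. Assume that the tails of the arcs of $F^+$ have $\gamma$-shortest paths avoiding $X$, and that the tails of the arcs of $F$ have $\delta$-shortest paths avoiding $X$. If a $\gamma$-cheapest $(X,Z)$-routing has $u$ paths avoiding $F^+$, then some $\delta$-cheapest $(X,Z)$-routing has at least $u$ paths avoiding $F$.

**Proof:** Delete the arcs of $F$ and add a node $r^*$. For every $e=(i,j)\in F^+$, add an arc $e^*=(r^*,j)$ with costs

$$\gamma_{e^*}=\pi_i^\gamma+\gamma_e\ \le\ \delta_{e^*}=\pi_i^\delta+\delta_e.$$

Consider integer flows that deliver one unit to each entry of $Z$, respect the unit capacities on $X$, and draw their supply from $r$ and $r^*$ in any proportion. Call such a flow *admissible* if it uses $e^*$ only for $e\in F$.

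Decompose a flow into paths, discard its cycles, and expand each $e^*$ into a shortest path avoiding $X$ followed by $e$. In this way every flow gives a routing of no greater $\gamma$-cost. Likewise, every admissible flow gives a routing of no greater $\delta$-cost, in which the units drawn from $r$ avoid $F$.

Conversely, in each path of the given routing that meets $F^+$, replace everything up to and including its last arc $e\in F^+$ by $e^*$. This gives a $\gamma$-cheapest flow $f$ that uses no arc of $F^+$ and draws $u$ units from $r$. The same operation with $F$ and $\delta$ shows that cheapest admissible flows and cheapest routings have the same $\delta$-cost.

Among the $\delta$-cheapest admissible flows, let $g$ draw as much as possible from $r$. Suppose that it draws fewer than $u$ units. Then $f-g$ contains a simple path $Q$ from $r$ to $r^*$ whose forward arcs have $f>g$ and whose backward arcs have $g>f$.

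The only arc of $Q$ at $r^*$ is traversed backwards. Hence its forward arcs are original arcs outside $F^+$, where $\delta=\gamma$. On its backward arcs $\delta\ge\gamma$. The signed costs therefore satisfy $\delta(Q)\le\gamma(Q)$. Since $f-Q$ is a flow and $f$ is $\gamma$-cheapest, $\gamma(Q)\le0$. So $g+Q$ is a $\delta$-cheapest admissible flow that draws one more unit from $r$, a contradiction. □

**Lemma 7:** Let $Y\subseteq K$ have depth at most $d\ge1$ under $\gamma$, and let $q\ge2$ be an integer. At most $q(q^2\ln k+1)$ steps lead to a vector $\delta\ge\gamma$, equal to $\gamma$ outside $Y$, under which some set $Y'\subseteq Y$ with $|Y'|\ge|Y|/16$ has depth at most $32d/q$.

**Proof:** We divide the proof into five parts.

*The groups.* Consider the tree $T$ and the forest on $Y$ defined in Section 3.3.1, and count each arc among its own descendants. The numbers of descendants add up to at most $(d+1)|Y|\le2d|Y|$. So at least half of the arcs have at most $4d$ descendants.

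These arcs form disjoint complete subtrees $X_1,\dots,X_w$ of the forest, which we call *groups*. Each group has at most $4d$ arcs, and their total size is $M\ge|Y|/2$. By construction:

$$\text{the path of }T\text{ to the tail of an arc of one group meets no other group.}\tag{2}$$

For each $b$ and each $Z\in X_b^q$, fix a $\gamma$-cheapest $(X_b,Z)$-routing $R(b,Z)$ in which every path meets at most one group other than $X_b$. To obtain it from any cheapest routing, take on each path the last arc belonging to another group, if there is one, and replace everything before that arc by the path of $T$. By (2), the result is still a routing, and it is no more expensive.

*The active groups.* Declare each group *active* independently with probability $1/2$. For an active group $X_b$, let $\sigma_b$ be the average over $Z\in X_b^q$ of the fraction of paths of $R(b,Z)$ that meet no other active group. Given that $X_b$ is active, the expectation of $\sigma_b$ is at least $1/2$. We can therefore fix the active groups so that

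$$\sum_{b\text{ active}}\sigma_b|X_b|\ \ge\ M/4.\tag{3}$$

We process the active groups in batches, and call an active group *waiting* until it has been processed. Between batches we maintain the following conditions.

- The current vector $\delta\ge\gamma$ differs from $\gamma$ only on processed groups.
- Each processed group $X_b$ contains at least $(\sigma_b-1/8)|X_b|$ designated *survivors*.
- Each survivor has a *certificate*. This is a $\delta$-shortest path to its tail with at most $32d/q$ arcs of its own group, no survivor of another group, and no arc of a waiting group.

Initially $\delta=\gamma$ and no group has been processed.

*A plan for one waiting group.* Let $X_b$ be waiting. Let $F^+$ be the union of the other active groups, and let $F$ consist of the survivors and the arcs of the other waiting groups.

The hypotheses of Lemma 6 hold with $X=X_b$. For $F^+$, use the paths of $T$ and (2). For a survivor, use its certificate. For an arc of another waiting group, use its path in $T$, which is $\delta$-shortest by (1) and (2).

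For each $Z\in X_b^q$, apply Lemma 6 to $R(b,Z)$. In the resulting $\delta$-cheapest routing, mark the paths that avoid $F$ and have at most $32d/q$ arcs of $X_b$. Since $|X_b|\le4d$, at most $q/8$ paths violate the second condition. So the average marked fraction is at least $\sigma_b-1/8$.

Lemma 5, applied to $\delta$ and $X_b$, gives a sequence $Z_b$ of $q-1$ entries. For $0\le t<q$, let $\delta_b^t$ be the vector that Lemma 4 associates with its first $t$ entries. At least $(\sigma_b-1/8)|X_b|$ arcs of $X_b$ have a marked $\delta_b^{q-1}$-shortest path to their tail. These arcs will be the survivors of $X_b$ if it is chosen for the next batch.

The step from $\delta_b^{t-1}$ to $\delta_b^t$ has a witness with $t$ paths. Replacing initial parts by paths of $T$ as before, we may assume that each witness path meets at most one other waiting group. The whole plan for $X_b$ has $q(q-1)/2$ witness paths.

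*A batch.* Say that two waiting groups *conflict* if a witness path of one meets the other. The conflict graph has average degree at most $q(q-1)$. By Turán's theorem, it has an independent set containing at least a fraction $1/q^2$ of the waiting groups. This set is the next batch.

Let $\delta^t$ agree with $\delta_b^t$ on each group $X_b$ of the batch, and with $\delta$ elsewhere. For each such group, $\delta^t\ge\delta_b^t$, with equality on all its witness paths. By (1), the witness paths for step $t$ are shortest under both $\delta^{t-1}$ and $\delta^t$. They also contain every arc on which these vectors differ.

To compare the potentials, take a $\delta^t$-shortest path to a node $v$. If it contains no arc on which the vectors differ, then $\pi_v^{\delta^{t-1}}\le\pi_v^{\delta^t}$. Otherwise, let $j$ be the head of the last such arc. It lies on a witness path for step $t$ of some group $X_b$, so

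$$\pi_j^{\delta^{t-1}}=\pi_j^{\delta_b^{t-1}}\le\pi_j^{\delta_b^{t}}=\pi_j^{\delta^{t}}.$$

The rest of the path has the same cost under both vectors, so the inequality extends to $v$. Hence there is a step from $\delta^{t-1}$ to $\delta^t$.

Now replace $\delta$ by $\delta^{q-1}$. The old certificates avoid the batch, so they remain shortest by (1) and contain no new survivor. The marked paths of a group in the batch avoid the old survivors and all the other groups that were waiting. By (1), they are certificates for its survivors. Thus all three conditions are preserved.

*The count.* There are at most $q^2\ln k+1$ batches, each taking $q-1$ steps. Let $Y'$ be the final set of survivors. The certificates show that its depth is at most $32d/q$. By (3),

$$|Y'|\ \ge\ M/4-M/8\ \ge\ |Y|/16.\qquad\square$$

**Theorem 4:** Every instance with $k\ge2$ has a schedule of $2^{O(\sqrt{\log k})}$ phases, none of which increases a potential. The constant in the exponent is absolute.

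**Proof:** Let $s=\lceil\sqrt{\log_2k}\,\rceil$ and $q=2^{s+5}$. The set $Y$ of unrestored arcs has depth at most $k-1<2^{s^2}$.

Each application of Lemma 7 divides the bound on the depth by $2^s$ and keeps at least $1/16$ of the arcs. After at most $s$ applications we have a set of depth zero with at least $16^{-s}|Y|$ arcs. Lemma 3 restores it in one step. No previously restored arc has been changed.

After at most $16^s\ln k+1$ such rounds, all of $K$ is restored. The total number of steps is

$$O\big(16^s\,s\,q^3\log^2k\big)=O\big(2^{7s}s\log^2k\big)=2^{O(\sqrt{\log k})}.$$

By Lemma 2, truncating the vectors at $c$ and reversing their order gives the schedule. □

## 4 Conclusions

No better decomposition of the changed arcs can remove the linear worst case of the Pallottino–Scutellà framework, even when the change is confined to two paths. The obstacle is the requirement that each cost be changed in full. Once interim costs are allowed, the worst-case number of phases lies between $\Omega(\log k)$ and $2^{O(\sqrt{\log k})}$, independently of the size of the graph and the magnitude of the costs.

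Three questions remain. The first is to close the gap between these two bounds. The second concerns monotonicity: in our schedules the potentials only decrease, but an interim arc cost may rise again, and we do not know whether Theorem 4 holds when this is forbidden. The third is whether good interim costs can be found efficiently from the old tree, without first solving the new problem.

## References

[1] Ahuja, R. K., Magnanti, T. L. and Orlin, J. B. (1993). *Network flows: Theory, algorithms, and applications.* Prentice Hall, Englewood Cliffs, NJ.

[2] Atalig, S. and Chrobak, M. (2025). "A refutation of Elmasry's $\tilde O(m\sqrt n)$-time algorithm for single-source shortest paths". arXiv:2508.04872.

[3] Atalig, S., Hickerson, A., Srivastav, A., Zheng, T. and Chrobak, M. (2024). "Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths". *Proceedings of ISAAC 2024*; arXiv:2411.06546.

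[4] Borgwardt, S., Finhold, E. and Hemmecke, R. (2014). "Quadratic diameter bounds for dual network flow polyhedra". arXiv:1408.4184.

[5] Clarkson, K. L. (1995). "Las Vegas algorithms for linear and integer programming when the dimension is small". *Journal of the ACM* 42, 488–499.

[6] Dinitz, Y. and Itzhak, R. (2017). "Hybrid Bellman–Ford–Dijkstra algorithm". *Journal of Discrete Algorithms* 42, 35–44.

[7] Elmasry, A. (2024). "Breaking the Bellman-Ford shortest-path bound". arXiv:2410.23383.

[8] Eppstein, D. (2023). "Lower bounds for non-adaptive shortest path relaxation". arXiv:2305.09230.

[9] Fineman, J. T. (2024). "Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time". *Proceedings of STOC 2024*, 3–14.

[10] Fujishige, S. (1981). "A note on the problem of updating shortest paths". *Networks* 11, 317–319.

[11] Gale, D. and Politof, T. (1981). "Substitutes and complements in network flow problems". *Discrete Applied Mathematics* 3, 175–186.

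[12] Gallo, G. (1980). "Reoptimization procedures in shortest path problems". *Rivista di Matematica per le Scienze Economiche e Sociali* 3, 3–13.

[13] Gärtner, B. and Welzl, E. (2001). "A simple sampling lemma: Analysis and applications in geometric optimization". *Discrete and Computational Geometry* 25, 569–590.

[14] Goldberg, A. V. (1995). "Scaling algorithms for the shortest paths problem". *SIAM Journal on Computing* 24, 494–504.

[15] Hair, I. M., Li, G. Z., Li, J. and Zhang, J. (2026). "Bellman-Ford in almost-linear time". arXiv:2607.19346.

[16] Pallottino, S. and Scutellà, M. G. (2001). *A new algorithm for reoptimizing shortest paths when the arc costs change.* Technical Report TR-01-11, Dipartimento di Informatica, Università di Pisa.
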